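# The multi-dimensional Kohonen algorithm with constant gain: when is self-organization strong?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Kohonen algorithm with $n$ units, a constant gain and bounded i.i.d. stimuli in $\mathbb R^d$, $d\ge2$, whose law charges no hyperplane and has a ball in its support. The neighbourhood function is symmetric, connected, has distinct rows, and is otherwise arbitrary. A state is organized when the edges of a prescribed connected graph join adjacent Voronoï cells. We prove that strong self-organization holds if and only if $n\le d+1$. For $n\ge d+2$ and any distinct initial weights, the exit time from the organized states has an exponential tail, and almost surely a positive fraction of time is spent outside them. We also settle the variant in which the cells must meet inside a compact convex stimuli space.

## Introduction

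With scalar stimuli, a Kohonen string orders its weights in finite time and then keeps them ordered. Fort and Pagès [6] called this *strong self-organization* and asked whether it survives in higher dimension, with organization defined by contacts between Voronoï cells. Their theorem concerns the two-neighbour string in the plane with $n\ge6$ units. It provides an organized state from which the algorithm becomes disorganized with positive probability.

This leaves three questions open.

- Is organization lost almost surely, from every initial state? A smaller absorbing set of organized states could exist.
- Can another network or another neighbourhood function, a Gaussian one for instance, do better?
- How many units are needed for the failure in dimension $d$?

We answer all three for every $d\ge2$, every constant gain in $(0,1)$ and every symmetric connected neighbourhood function with distinct rows. The stimuli law has compact support containing a ball and charges no hyperplane. Strong self-organization then holds only for $n\le d+1$, where the weights end up forming a simplex and all the cells touch. From $d+2$ units on, organization is almost surely lost with positive frequency. The same is true of the contact between *any two prescribed units*, provided neither has a row identically equal to $1$.

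As in [6], the proof reduces to the construction of deterministic paths, and we borrow from that paper the device of repeating one stimulus many times. Two things are added: a reduction that is uniform in the initial state, and paths that work for general neighbourhood functions.

## 1 Networks and organized states

### 1.1 The neighbourhood function

Let $\mathbf I$ be a set of $n\ge2$ units.

**Definition 1** *A neighbourhood function is a symmetric map $\sigma:\mathbf I\times\mathbf I\to[0,1]$ with $\sigma(k,k)=1$. The function $\sigma(k,\cdot)$ is the row of $k$. A unit is universal if its row is identically $1$.*

We always assume:

- **(H1)** the graph $\{(j,k):\sigma(j,k)>0\}$ is connected;
- **(H2)** distinct units have distinct rows.

Assumption (H2) excludes duplicate units, which always receive the same update. It implies that at most one unit is universal.

### 1.2 Voronoï contacts

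The stimuli space $\Omega$ is a compact convex subset of $\mathbb R^d$, with $d\ge2$. A *state* is a family of weights $x=(x_j)_{j\in\mathbf I}\in(\mathbb R^d)^{\mathbf I}$. Let $D$ be the set of states in $\Omega^{\mathbf I}$ with pairwise distinct weights.

**Definition 2** *Let $E=\mathbb R^d$ or $E=\Omega$. Two units $a,b$ are $E$-neighbours in the state $x$ if some $\omega\in E$ satisfies*
$$|\omega-x_a|=|\omega-x_b|=\min_j|\omega-x_j|.$$
*Given a connected graph $G$ on $\mathbf I$, the set $\mathcal O_E$ of organized states consists of the $x\in D$ in which every edge of $G$ joins two $E$-neighbours.*

No relation between $G$ and $\sigma$ is required. With $G$ a path and $E=\mathbb R^d$, this is the contact condition that defines organized strings in [6]. The choice $E=\Omega$ corresponds to the masked Voronoï cells of [10]. Any further requirement on organized states only shrinks $\mathcal O_E$, so our negative results still apply.

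## 2 The algorithm and what is known about it

Fix a gain $\epsilon\in(0,1)$. The stimuli $\omega^1,\omega^2,\dots$ are i.i.d. with law $\mu$ on $\Omega$, and we assume:

- **(H3)** $\mu$ vanishes on hyperplanes and its support contains an open ball $U$.

Put
$$q_{kj}=1-\epsilon\sigma(k,j),\qquad F_k(x,\omega)_j=\omega+q_{kj}(x_j-\omega).$$
The algorithm is $X(t+1)=F_k(X(t),\omega^{t+1})$, where the *winner* $k$ is the unit whose weight is nearest to $\omega^{t+1}$. Its law when $X(0)=x$ is denoted by $\mathbb P_x$. We shall often use the following elementary fact.

**(∗)** *If $x_j\ne x_l$, then $F_k(x,\omega)_j=F_k(x,\omega)_l$ for at most one $\omega$. If $x_j=x_l\neq\omega$, this equality holds if and only if $\sigma(k,j)=\sigma(k,l)$.*

In particular, starting from $D$, the winner is almost surely unique and the chain stays in $D$.

**Definition 3** *(a) Strong self-organization holds for $\mathcal O_E$ if $\mathcal O_E$ contains an absorbing set that is reached almost surely from every $x\in D$.*

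*(b) A set $A$ of states, with hitting time $\tau_A=\inf\{t\ge0:X(t)\in A\}$, is uniformly recurrent if there are $\kappa,\gamma>0$ such that, for every $x\in D$,*
$$\mathbb P_x(\tau_A>t)\le\kappa\exp(-\gamma t)\quad(t\ge0),\qquad \liminf_{t\to\infty}\frac1t\,\#\{s<t:X(s)\in A\}\ge\gamma\quad\mathbb P_x\text{-a.s.}$$

Under (a), the state is organized from some time on, which is the requirement of [6, Definition 8]. If instead the complement of $\mathcal O_E$ is uniformly recurrent, that event has probability zero from every $x\in D$, and no nonempty subset of $\mathcal O_E$ is absorbing.

For scalar stimuli, strong self-organization of the string was proved in [3] and [1]. In higher dimension, exits with positive probability from particular ordered sets are obtained in [6, 7] for the planar string and the 8-neighbour grid; see also [9]. For everywhere positive decreasing neighbourhood functions, Flanagan [5] showed that coordinatewise ordered states can be reached. These results are surveyed in [4, Section 5.1].

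Doeblin recurrence was proved by Bouton and Pagès [2] for the algorithm without neighbours, and by Sadeghi [12] for a wide class of neighbourhood functions. Doeblin recurrence alone does not decide our question, since the invariant law could be carried by organized states, as it is in dimension one. None of these results is used below.

## 3 The exact range of strong self-organization

**Theorem 1** *Let $d\ge2$ and $\epsilon\in(0,1)$, assume (H1)–(H3), and let $G$ be any connected graph on $\mathbf I$.*

*(a) If $n\ge d+2$, the complement of $\mathcal O_{\mathbb R^d}$ is uniformly recurrent. If $n\le d+1$, strong self-organization holds for $\mathcal O_{\mathbb R^d}$.*

*(b) Strong self-organization holds for $\mathcal O_\Omega$ if $n=2$, or if $n=3$ and $G$ is a path whose middle unit is universal. In every other case the complement of $\mathcal O_\Omega$ is uniformly recurrent.*

**Theorem 2** *Under the same assumptions, let $a\ne b$ be two non-universal units. Suppose that $E=\mathbb R^d$ and $n\ge d+2$, or that $E=\Omega$ and $n\ge3$. Then the set of states in which $a$ and $b$ are not $E$-neighbours is uniformly recurrent.*

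**Proof of the theorems.** Step 1 gives a deterministic criterion for uniform recurrence. Step 2 builds paths that put a third weight exactly between $x_a$ and $x_b$. Step 3 concludes.

### Step 1: a deterministic criterion

Place the origin at the centre of $U$. We use the following terms.

- A *move* is a transition $x\to F_k(x,\omega)$, where $\omega$ is any point of $\mathbb R^d$ and $k$ is its only nearest unit. A *path* is a finite sequence of moves.
- A *homothety* is a map $v\mapsto\alpha v+\beta$, with $\alpha>0$ and $\beta\in\mathbb R^d$, applied to all the weights. Homotheties transform moves into moves.
- A state is *aligned* if its weights are distinct and lie on the first coordinate axis.
- A *cluster* of a state is a maximal set of units sharing the same weight.
- A set $\mathcal R\subset(\mathbb R^d)^{\mathbf I}$ is *stable* if it is open, is preserved by moves and homotheties, and contains an aligned state.

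**Proposition 1** *Let $A\subset(\mathbb R^d)^{\mathbf I}$ be open. Suppose that every stable set contains a state all of whose homothetic images lie in $\overline A$. Then $A$ is uniformly recurrent.*

For $x\in D$ set $g(x)=\mathbb E_x2^{-\tau_A}$. The Markov property gives $2g(x)\ge\mathbb E_x\,g(X(1))$. Define
$$Z=\{z\in\Omega^{\mathbf I}:\ \text{there are }x^m\in D\text{ with }x^m\to z\text{ and }g(x^m)\to0\}.$$
This set is compact and disjoint from $A$.

Suppose that $Z$ is empty. Then $\inf_Dg>0$ by compactness. Since $\mathbb P_x(\tau_A<T)\ge g(x)-2^{-T}$, there are $T$ and $p>0$ with $\mathbb P_x(\tau_A<T)\ge p$ on $D$. Each successive block of $T$ times thus contains a visit to $A$ with conditional probability at least $p$. This gives the exponential tail. The law of large numbers for bounded martingale differences gives a lower frequency of at least $p/T$.

We therefore assume $Z\neq\emptyset$ and look for a contradiction. For $z\in Z$, call a unit $k$ *available at $\omega$* if $z_k$ is a nearest weight to $\omega$ and $F_k(z,\omega)\in Z$.

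**Lemma 1** *Let $z\in Z$.*

*(i) Some unit is available at each $\omega\in U$. In particular, moves with stimuli in $U$ preserve $Z$.*

*(ii) If $\omega,\omega'\in U$ and at least two units have the weight $u=(\omega+\omega')/2$, there are units $k\ne k'$ available at $\omega$ and $\omega'$ respectively.*

*Proof.* Take $x^m\to z$ with $g(x^m)\to0$, and let $C_k^m$ be the open Voronoï cell of $k$ in $x^m$. If $k$ is not available at $\omega$, then for small $r>0$
$$\mu\big(C_k^m\cap B(\omega,r)\big)\longrightarrow0.\tag{1}$$
Indeed, if $z_k$ is not a nearest weight, the intersection is eventually empty. Otherwise $F_k(z,\omega)\notin Z$, so $g$ is bounded below by some $g_0>0$ near that point. Then $2g(x^m)\ge g_0\,\mu(C_k^m\cap B(\omega,r))$ for large $m$, which gives (1). The cells cover $B(\omega,r)$ up to a null set, and this ball has positive measure. Hence (i) holds.

If (ii) fails, one unit $k$ is the only available unit at both points. By (1), for some small $r$, the set $B=B(\omega,r)\cup B(\omega',r)\subset U$ satisfies $\mu(B\setminus C_k^m)\to0$.

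Choose $j\ne k$ with $z_j=u$. Along a subsequence, $\nu_m=(x_j^m-x_k^m)/|x_j^m-x_k^m|$ converges to some $\nu$. Exchanging $\omega$ and $\omega'$ if necessary, we have $\langle\omega-u,\nu\rangle\ge0$. The half-space $\{v:\langle v-x_j^m,\nu_m\rangle\ge0\}$ misses $C_k^m$. For large $m$ it contains the ball $B(\omega+r\nu/2,r/4)\subset B$, which has positive measure. This is a contradiction. □

**Lemma 2** *Let a nonempty set $S\subset\mathbf I$ be partitioned into blocks. Call a unit good if its row is constant on each block and vanishes outside $S$. If each block $K$ contains at least $\min(2,|K|)$ good units, then the blocks are singletons and $S=\mathbf I$.*

*Proof.* Let $k,k'$ be good units of the same block. Given $j\in S$, take a good unit $l$ in the block of $j$. Using the symmetry of $\sigma$,
$$\sigma(k,j)=\sigma(k,l)=\sigma(k',l)=\sigma(k',j).$$
Both rows vanish outside $S$, so $k=k'$ by (H2). Thus the blocks are singletons and every unit of $S$ is good. Now (H1) gives $S=\mathbf I$. □

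**Lemma 3** *There are aligned states $y$ and $y^m$, and positive numbers $\delta_m\to0$, such that $y^m\to y$ and $\delta_my^m\in Z$.*

*Proof.* Let $L=[0,\delta]$ be a segment of the first axis contained in $U$, and let $L^\circ=(0,\delta)$. We first show that $Z$ contains an aligned state with all its weights in $L$.

Let $Z_0$ be the set of minimizers of $\sum_j\operatorname{dist}(z_j,L)$ on $Z$. For $\omega\in L$, convexity gives
$$\operatorname{dist}(F_k(z,\omega)_j,L)\le q_{kj}\operatorname{dist}(z_j,L).$$
So if $z\in Z_0$ and $k$ is available at $\omega\in L$, then $F_k(z,\omega)\in Z_0$ and the row of $k$ vanishes outside $S=\{j:z_j\in L\}$. In particular $k\in S$, and $S\ne\emptyset$.

Choose $z\in Z_0$ maximizing the number of clusters plus the number of units with weight in $L^\circ$. Call $k$ *active* if it is available at infinitely many points of $L^\circ$. By (∗), one of these points is not a weight of $z$ and merges no two clusters. The corresponding update keeps in $L^\circ$ the weights that were there, and puts the weight of $k$ in $L^\circ$. By maximality, $z_k$ already lies in $L^\circ$ and no cluster is split. Hence the row of $k$ is constant on clusters.

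Lemma 1(i), applied near each cluster in $L$, shows that this cluster contains an active unit. Its position $u$ therefore lies in $L^\circ$. If it has at least two units, apply Lemma 1(ii) to $u\pm v$ for infinitely many small $v$ on the axis. This shows that it contains two active units. By Lemma 2, $z$ is aligned and lies in $L^{\mathbf I}$.

Now let $Y$ be the set of limits of sequences of aligned states $y^m$ such that $\delta_my^m\in Z$ for some positive $\delta_m\to0$. By the above and the compactness of $[0,1]^{\mathbf I}$, the set $Y$ is nonempty. Choose $y=\lim y^m\in Y$ with the largest number of clusters. We may assume that the order of the weights in $y^m$ does not depend on $m$.

Let $k$ be the first (respectively last) unit, in this order, of a cluster of $y$. A stimulus $\omega$ on the axis slightly to the left (respectively right) of that cluster is won by $k$ in $y^m$ for large $m$. By (∗), we can choose $\omega$ so that it merges no distinct weights of $y$ or of any $y^m$. Since $\delta_m\omega\in U$ eventually, Lemma 1(i) gives $F_k(y,\omega)\in Y$. By maximality, the row of $k$ is constant on the clusters of $y$. Lemma 2, with $S=\mathbf I$, shows that $y$ is aligned. □

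*End of the proof of Proposition 1.* We use a rank condition of the kind familiar from the control approach to Markov chains [11, Chapter 7]. A path from $x$ with winners $k_1,\dots,k_T$ and stimuli $\omega^1,\dots,\omega^T$ ends at
$$x_j(T)=P_0(j)\,x_j+\sum_{t=1}^T\big(P_t(j)-P_{t-1}(j)\big)\omega^t,\qquad P_t(j)=\prod_{s=t+1}^Tq_{k_sj}.\tag{2}$$
Call the path *full* if the vectors $P_t-P_{t-1}$ span $\mathbb R^{\mathbf I}$. An extension of a full path is full, because a further move multiplies these vectors by an invertible diagonal matrix.

There is a full path from $y$ to an aligned state. Indeed, by (∗), any sequence of winners can be realized through aligned states, by taking each stimulus on the axis close to the desired winner. By (H2), there are positive integers $r_k$ such that the numbers $\pi_j=\prod_kq_{kj}^{r_k}<1$ are pairwise distinct: the vector $(r_k)$ only has to avoid finitely many hyperplanes. Take a word in which each $k$ occurs $r_k$ times, and repeat it $n$ times. The span then contains the vectors $(1-\pi_j^s)_j$ for $1\le s\le n$. These are independent, since a nonzero polynomial of degree at most $n$ cannot vanish at $1$ and at all the $\pi_j$.

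Let $x^*$ be the endpoint of any full path from $y$. The linear map from the stimuli to the endpoint in (2) has a right inverse. Moreover, unique winners persist under small changes of the initial state and the stimuli, as in the local continuity lemma of [6]. So $x^*$ has a neighbourhood $V$ whose points can all be reached from every state close enough to $y$, with the same winners and with stimuli in a fixed bounded set.

Starting from $y$ itself, we see that the endpoints of full paths form an open set. Their homothetic images therefore form a stable set $\mathcal R$. Starting from $y^m$ and applying Lemma 1(i), we get $\delta_mV\subset Z$ for large $m$, so that $\delta_mx^*\notin\overline A$. Thus every state of $\mathcal R$ has a homothetic image outside $\overline A$. This contradicts the hypothesis. □

### Step 2: putting a weight between two others

Say that $\{a,b\}$ is *screened* in a state if $x_a\neq x_b$ and a third weight lies on the open segment joining them.

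**Proposition 2** *Let $n\ge3$ and let $a\ne b$ be non-universal. Every stable set contains a state in which $\{a,b\}$ is screened.*

Suppose that a stable set $\mathcal R$ contains no such state. We keep only the states whose weights lie in the plane of the first two coordinates, identified with $\mathbb C$. We then add to $\mathcal R$ its mirror image under $v\mapsto-\bar v$. The resulting set is stable in $\mathbb C^{\mathbf I}$, is mirror symmetric, and still contains no screened state.

Put $\lambda_{kj}=q_{kj}/(1-\epsilon)$, so that $\lambda_{kj}=\lambda_{jk}\ge1$. Up to a homothety, a move won by $k$ is
$$x_j\longmapsto\lambda_{kj}x_j-(\lambda_{kj}-1)\,\omega.\tag{3}$$
We use this form throughout the step. Call $j$ and $k$ *tied*, written $j\sim k$, if $\sigma(j,k)=1$, and let $T(k)=\{j:j\sim k\}$. In (3), the units tied to the winner stay in place and the others are pushed away from the stimulus.

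Winners will be identified by two rules. Both follow from the identity
$$|\omega-x_j|^2-|\omega-x_k|^2=|x_k-x_j|^2+2\langle\omega-x_k,\,x_k-x_j\rangle .$$

**(W1)** A unit of maximal imaginary part, alone at its position, wins every stimulus vertically above it.

**(W2)** Consider states indexed by $m$, in which each weight converges or tends to infinity. Suppose that $\omega$ has a unique nearest limit position $P\ne\omega$, and that the differences between the weights tending to $P$ are nonzero with directions independent of $m$. If one of these weights is strictly furthest in the direction $\omega-P$, its unit wins for large $m$. This holds uniformly on compact sets of such stimuli.

Note that (3) preserves the direction of $x_j-x_l$ whenever $\lambda_{kj}=\lambda_{kl}$. This is how the hypothesis of (W2) will be met.

**Lemma 4** *If $\lambda_{ka}<\lambda_{kb}$, then every unit $e$ with $\lambda_{ke}<\lambda_{kb}$ is tied to $a$. The same holds with $a$ and $b$ exchanged.*

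*Proof.* Let $N=\{j:\lambda_{kj}<\lambda_{kb}\}$, and suppose that some $e\in N$ has $h=\lambda_{ae}-1>0$. Take an aligned state of $\mathcal R$ with $x_k=0<x_b$. As $\mathcal R$ is open, we may lower $x_b$ slightly, giving it an argument $\varphi\in(-\pi/2,0)$.

Choose $\rho$ with $\max_{j\in N}\lambda_{kj}<\rho<\lambda_{kb}$. Presenting the stimulus $0$ a total of $m$ times and rescaling gives the state $x_j^m=(\lambda_{kj}/\rho)^mx_j$ of $\mathcal R$. The weights of $N$ are real and tend to $0$. For large $m$ they are distinct and in a fixed order. The other weights tend to infinity, so they cannot win either of the next two moves.

Present $x_a^m+\mathrm i$. Unit $a$ wins, and each $j\in N$ gets the limit position $-\mathrm i(\lambda_{aj}-1)$. Next present $\ell-\mathrm ih$, with $\ell>0$. By (W2), the winner is the rightmost unit $e'$ of $\{j\in N:\lambda_{aj}=1+h\}$. After this move, as $m\to\infty$,
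$$x_{e'}-x_a\to h\big(\ell-\mathrm i(1+h)\big),\qquad |x_b-x_a|\to\infty,\qquad\arg(x_b-x_a)\to\varphi,$$
locally uniformly in $\ell\in(0,\infty)$.

The argument of the first limit runs through $(-\pi/2,0)$ as $\ell$ varies. For large $m$, the intermediate value theorem therefore gives an $\ell$ for which $x_{e'}-x_a$ and $x_b-x_a$ have the same argument. Then $e'$ screens $\{a,b\}$, a contradiction. □

The next lemma lets a unit travel around other weights.

**Lemma 5** *Let $x\in\mathcal R$ be aligned, with $x_k=0$ and $x_j\le0$ for all $j\in T(k)$. Let $\rho>1$, and let $\xi>0$ differ from all the weights. Then there are $t\ge1$ and $x'\in\mathcal R$ such that*
$$x'_j=x_j\ \text{ for }j\in T(k),\qquad x'_j=\rho^t(x_j-\xi)\ \text{ whenever }\lambda_{kj}=\rho.$$

*Proof.* Use the stimuli $\omega^t=\rho^tu_t/(\rho-1)$ and put $w_j(t)=\rho^{-t}x_j(t)$. As long as $k$ wins,
$$w_j(t)=\frac{\lambda_{kj}}{\rho}\,w_j(t-1)-\frac{\lambda_{kj}-1}{\rho-1}\,u_t.\tag{4}$$
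Unit $k$ beats $j\ne k$ at step $t$ if one of the following holds:

- (α) $w_j(t-1)\neq0$ and $\langle u_t,w_j(t-1)\rangle\le0$;
- (β) $|w_j(t-1)|>2\rho|u_t|/(\rho-1)$.

Take $u_t=0$ for $m$ steps and $u_t=\mathrm ih$ for one step. Then take $u_t=u^+$ for $M$ steps and $u_t=u^-$ for $M$ steps, where
$$u^+=\frac{\xi(2+\mathrm i)}{4M},\qquad u^-=\frac{\xi(2-\mathrm i)}{4M}-\frac{\mathrm ih}{M}.$$
The sum of the $u_t$ is $\xi$, so (4) gives the conclusion provided $k$ always wins.

Condition (α) holds during the first $m+1$ steps. For the last $2M$ steps we choose first $M$ large, then $h>0$ small, then $m$ large. There are four kinds of competitors.

- *$\lambda_{kj}=1$.* Here $w_j$ is a negative real number and $\operatorname{Re}u^\pm>0$, so (α) holds.
- *$\lambda_{kj}=\rho$.* For $h=0$, the point $x_j-w_j$ stays on the broken line with vertices $0$, $\xi(2+\mathrm i)/4$ and $\xi$. This line is at positive distance from $x_j$. So (β) holds for large $M$, and it persists for small $h$, independently of $m$.
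- *$1<\lambda_{kj}<\rho$.* Here $w_j(m)\to0$. In the limit $m\to\infty$, $w_j(t-1)$ is a combination of the nonzero controls already used, with negative coefficients independent of $h$. Its inner product with $u_t$ is strictly negative. At the first of the $2M$ steps, this is because $\langle u^+,\mathrm ih\rangle>0$. At the later steps it holds for $h=0$, since then $\langle u^+,u^-\rangle>0$, and hence it holds for small $h$. Thus (α) holds for large $m$.
- *$\lambda_{kj}>\rho$.* Here $|w_j|\to\infty$ with $m$ at each of these steps, so (β) holds. □

**Lemma 6** *No nonempty set $K\subset\mathbf I\setminus\{a,b\}$ satisfies $T(k)\subset K$ for all $k\in K$.*

*Proof.* Suppose that $K$ is such a set. Choose an aligned state of $\mathcal R$ maximizing the number of units of $K$ to the left of both $a$ and $b$. No weight lies between $x_a$ and $x_b$, so this number is positive by mirror symmetry. Let $k$ be the rightmost of the counted units, and translate so that $x_k=0$.

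Presenting the stimulus $0$ a total of $t$ times multiplies $x_j$ by $\lambda_{kj}^t$. For large $t$ the result is aligned. Signs are preserved, $T(k)$ is fixed, and $x_a,x_b\to+\infty$. A unit of $T(k)$ to the right of $k$ would thus increase the count, so there is no such unit.

Since $k$ is tied to neither $a$ nor $b$, Lemma 4 with $e=k$ gives $\lambda_{ka}=\lambda_{kb}>1$. Apply Lemma 5 with this value as $\rho$ and with $\xi=(x_a+x_b)/2$. In the resulting state $k$ screens $\{a,b\}$, a contradiction. □

*End of the proof of Proposition 2.*

**Case 1: $a\not\sim b$.** By Lemma 6 with $K=\mathbf I\setminus\{a,b\}$, one of the two units, say $a$, is tied to a third unit $c$. Take an aligned state of $\mathcal R$ with $x_a=0<x_b$. No unit of $T(a)$ lies to the right of $a$, since it would screen $\{a,b\}$ after enough repetitions of the stimulus $0$.

Apply Lemma 5 with $k=a$, $\rho=\lambda_{ab}$, and $\xi$ so large that $x_b-\xi<x_c$. It gives $x_b'<x_c'<x_a'$, a contradiction.

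**Case 2: $a\sim b$.** By (H2), after exchanging $a$ and $b$ if necessary, some unit $k$ has $\lambda_{ka}<\lambda_{kb}$. Lemma 4 with $e=k$ shows that $k$ belongs to
$$C=T(a)\setminus T(b).$$
So $C\neq\emptyset$. The same lemma gives
$$T(c)\subset T(a)\qquad\text{for every }c\in C.\tag{5}$$
As $a$ is not universal, Lemma 6 applies to $K=\mathbf I\setminus T(a)$. It yields $f\in T(a)$ and $e\notin T(a)$ with $f\sim e$. Clearly $f\ne a$. By (5), $e$ is tied to no unit of $C$. Hence $f\notin C$, which means that $f\sim b$.

**Case 2a: some $c\in C$ is not tied to $f$.** Take an aligned state of $\mathcal R$, lower $x_c$ slightly, and divide all the weights by $m$. Present $x_f+\mathrm i$, then $x_a+\mathrm i\theta$ with $\theta>0$. By (W1), the winners are $f$ and then $a$. As $m\to\infty$, the resulting weight of $j$ tends to $-\mathrm iH_j$, where
$$H_j=\lambda_{aj}(\lambda_{fj}-1)+(\lambda_{aj}-1)\theta.$$
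In particular,
$$H_a=H_b=0,\qquad H_c=\lambda_{fc}-1>0,\qquad H_e=(\lambda_{ae}-1)\theta>0.$$
Since $\lambda_{ce}>1$ and $\lambda_{cb}>1$, the inequalities
$$0<(\lambda_{ce}-1)w-\lambda_{ce}H_e<(\lambda_{cb}-1)w\tag{6}$$
hold at $w=H_c$ for all $\theta$ in a nonempty open interval of positive numbers. Choose $\theta$ in this interval, avoiding finitely many values, so that $H_j=H_c$ only when $\lambda_{aj}=1$ and $\lambda_{fj}=\lambda_{fc}$.

Fix $w>H_c$ so close to $H_c$ that (6) holds and $-\mathrm iH_c$ is the only limit position nearest to $-\mathrm iw$. The units tending to $-\mathrm iH_c$ have received the same factors in both moves, and $c$ is the lowest of them. By (W2), $c$ wins on a fixed neighbourhood of $-\mathrm iw$ for large $m$.

After the stimulus $-\mathrm iw$, the limit positions of $a$, $e$ and $b$ are $\mathrm i$ times the three members of (6). So in the limit
$$x_e-(1-s)x_a-sx_b=0\tag{7}$$
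for some $s\in(0,1)$. Keep this $s$, and let the third stimulus be a variable $\omega$. For finite $m$, the left side of (7) is affine in $\omega$, with coefficient
$$-(\lambda_{ce}-1)+s(\lambda_{cb}-1)=-\lambda_{ce}H_e/w\neq0.$$
Thus (7) has an exact solution $\omega$, which tends to $-\mathrm iw$. For large $m$, this stimulus makes $e$ screen $\{a,b\}$, a contradiction.

**Case 2b: $f$ is tied to every unit of $C$.** Fix $c\in C$. The units $a,b,c,f$ are then distinct. Take an aligned state of $\mathcal R$ with $x_f<x_a$. Lower $x_a$ slightly, lower $x_c$ twice as much, and divide all the weights by $m$. The vector $x_f-x_a$ now has a fixed argument $\varphi\in(\pi/2,\pi)$. Put $h=\lambda_{bc}-1>0$.

Present $x_b+\mathrm i$, which $b$ wins by (W1). The limit positions become $-\mathrm i(\lambda_{bj}-1)$. Present $-\mathrm i(h+\eta)$ with $\eta>0$ small, which $c$ wins by (W2). The limit position of $j$ is now
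$$-\mathrm ih+\mathrm i\big[\lambda_{cj}(\lambda_{bc}-\lambda_{bj})+(\lambda_{cj}-1)\eta\big].$$
For small $\eta$, the bracket vanishes exactly on $Q=\{j\in T(c):\lambda_{bj}=\lambda_{bc}\}$. By (5), $Q\subset C$.

Finally present $\ell-\mathrm ih$ with $\ell>0$. By (W2), the rightmost unit of $Q$ wins. All three winners are tied to both $a$ and $f$, so these two weights have not moved. Thus $x_f-x_a$ has argument $\varphi$ and tends to $0$. On the other hand, locally uniformly in $\ell$,
$$x_b-x_a\to h(-\ell+\mathrm ih'),\qquad h'=(1+h)(h+\eta)+h>0.$$
The argument of this limit runs through $(\pi/2,\pi)$. For large $m$, the intermediate value theorem gives an $\ell$ with $\arg(x_b-x_a)=\varphi$. Then $f$ screens $\{a,b\}$. This last contradiction proves Proposition 2. □

### Step 3: conclusion

Let $A_{ab}$ be the interior, in $(\mathbb R^d)^{\mathbf I}$, of the set of states in which $a$ and $b$ are not $E$-neighbours.

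**Lemma 7** *If $E=\Omega$, or if $E=\mathbb R^d$ and $n\ge d+2$, then every state in which $\{a,b\}$ is screened lies in $\overline{A_{ab}}$.*

*Proof.* Let $e$ screen $\{a,b\}$. By strict convexity of the squared norm, $|\omega-x_e|<\max(|\omega-x_a|,|\omega-x_b|)$ for every $\omega$. So $a$ and $b$ are not neighbours. For $E=\Omega$, not being neighbours is an open condition by compactness, and we are done.

For $E=\mathbb R^d$, choose a set $J$ of $d+1$ units containing $a$ and $b$ but not $e$. After an arbitrarily small displacement of the weights of $J\setminus\{a,b\}$, the weights of $J$ are affinely independent. Let $\beta_j$, $j\in J$, be the barycentric coordinates of $x_e$. The quantity $\Delta=\sum_J\beta_j|x_j-x_e|^2$ is positive. A further arbitrarily small displacement of $x_e$ gives
$$\Delta>0,\qquad\beta_j<0\ \text{ for }j\in J\setminus\{a,b\}.$$
These conditions are open, and they prevent $a$ and $b$ from being neighbours. Indeed, if $x_a$ and $x_b$ were both nearest to some $\omega$, at distance $R$, we would have
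$$R^2<|\omega-x_e|^2+\Delta=\sum_J\beta_j|\omega-x_j|^2\le R^2.\qquad\square$$

*Theorem 2.* Screening is invariant under homotheties. By Proposition 2 and Lemma 7, the set $A_{ab}$ satisfies the hypothesis of Proposition 1.

*Negative statements of Theorem 1.* If some edge of $G$ joins two non-universal units, apply Theorem 2. Otherwise $G$ is a star centred at the only universal unit, and in the cases under consideration $n\ge4$. In an aligned state, at most two units are consecutive to the centre, so some edge of $G$ is screened. By Lemma 7, Proposition 1 applies to the union of the sets $A_{ab}$ over the edges of $G$.

*Positive statement of Theorem 1(a).* Let $n\le d+1$, and let $A$ be the set of affinely independent states. It is open and dense, so it is reached almost surely by Proposition 1. Affinely independent weights admit an equidistant point, hence $A\cap D\subset\mathcal O_{\mathbb R^d}$.

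It remains to see that $A\cap D$ is absorbing. Let $x\in A$ and suppose that $F_k(x,\omega)\notin A$. Then there is $\beta\neq0$ with
$$\sum_j\beta_j(x_j-\omega)=0,\qquad\sum_j\beta_j/q_{kj}=0.$$
Since $x\in A$, we have $\sum_j\beta_j\ne0$, and we may normalize this sum to $1$. So $\omega$ lies in the affine hull of $x$, with barycentric coordinates satisfying $\sum_j\beta_j/q_{kj}=0$. Such points form an affine subspace, possibly empty, that does not contain $x_k$. It is $\mu$-null by (H3).

*Positive statements of Theorem 1(b).* For $n=2$, the two cells always meet at the midpoint of the weights, which lies in $\Omega$. Now let $G$ be the path $1,2,3$, with unit $2$ universal. By (H2), $\lambda_{13}>1$. Put
$$A=\{x:\langle x_1-x_2,\,x_3-x_2\rangle<0\}.\tag{8}$$
For $x\in A\cap D$, the midpoints of $[x_1,x_2]$ and $[x_2,x_3]$ provide the two required contacts in $\Omega$.

In the form (3), a move won by $2$ changes nothing. A move won by $1$ has $\langle\omega-x_2,x_1-x_2\rangle>0$. It fixes $x_1$ and $x_2$, and replaces $x_3-x_2$ by
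$$\lambda_{13}(x_3-x_2)-(\lambda_{13}-1)(\omega-x_2).$$
So it preserves $A$. The same holds for unit $3$, and therefore $A\cap D$ is absorbing.

In an aligned state, one of the units $1$ and $3$ is at an end. By the last formula, a distant stimulus beyond that end produces a state of $A$. Thus every stable set meets $A$, which is open and invariant under homotheties. By Proposition 1, $A$ is reached almost surely. This completes the proof of both theorems. □

## 4 Some examples

In these examples $d\ge2$, the gain is any constant in $(0,1)$, and $\mu$ satisfies (H3), as the uniform law on $[0,1]^d$ does.

**The two-neighbour string.** Assumptions (H1) and (H2) hold for $n\ge3$. In the plane, strong self-organization fails exactly when $n\ge4$, whereas [6] required $n\ge6$. For these $n$, from every state in $D$, each pair of units is almost surely out of contact for a positive fraction of time. In $\mathbb R^d$ the threshold is $d+2$. If contacts must take place in $\Omega$, it is $4$ in every dimension $d\ge2$.

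**The grids.** Theorem 1 applies to the 4-neighbour and 8-neighbour grids with both sides at least $3$. It also applies to square neighbourhoods of radius $r\ge1$ when both sides are at least $2r+1$.

**Gaussian neighbourhoods.** If $0<\sigma(j,k)<1$ for $j\ne k$, then (H1) and (H2) hold and no unit is universal. Both theorems thus cover Gaussian neighbourhood functions of every width on every finite lattice.

**A chain with a nontrivial absorbing set.** The survey [4] reports the common expectation that, for $d\ge2$, the chain can go from anywhere to anywhere. Our theorems could not be obtained in that way. Take $n\ge4$, $\sigma(1,2)=\sigma(2,3)=1$, $\sigma(1,3)=0$, and $\sigma=1/2$ on all other pairs of distinct units. Assumptions (H1) and (H2) hold, and no unit is universal. A winner outside $\{1,2,3\}$ acts on these three weights by a homothety, so the set (8) is still absorbing. Yet for $n\ge d+2$, no Voronoï contact is permanent.

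The constants $\kappa$ and $\gamma$ depend on the network, the stimuli space, $\mu$ and $\epsilon$, and we do not estimate them. Our results are compatible with very long organized periods when $\epsilon$ is small. They say nothing about decreasing gains or weak self-organization.
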